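\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\LCE}{\mathcal{L}_{CE}}
\newcommand{\LNCE}{\mathcal{L}_{InfoNCE}}

\title{Why Does InfoNCE Track Classification Risk under Labeling Error?\\
A Short Proof from One Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data augmentation can change the label of a sample, so the two views in a positive pair need not belong to the same class. For this setting, Chen, Chen, Yu and Ying (2025) bound the gap between the InfoNCE risk and the cross-entropy risk of the mean classifier from above and below. Their argument consists of two long chains of estimates and imports a Monte Carlo approximation lemma and a reverse Jensen inequality for log-sum-exp. We give a self-contained proof of about one page. It applies $\log t\le t-1$ to the ratio of the two softmax normalizers and to its reciprocal. In the same sampling model, it also gives a stronger conclusion: the negative-sample variance disappears from the lower bound, and the error $\mathcal O(M^{-1/2})$ for $M$ negatives becomes $e^2/(M+1)$. Finally, we show that class balance, which the original argument uses tacitly, cannot be omitted.
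\end{abstract}

\section{Introduction}

Contrastive learning trains an encoder to recognize which of several candidates is a second view of a given sample. The encoder is then judged by a different task, linear classification. A basic theoretical question is how far apart the two risks can be.

\citet{wang22} studied this question when the two views always have the same label. \citet{chen25} allow augmentation to change labels, which they call labeling error. Their main result (Theorem~4.2 there) bounds the gap on both sides by variances attached to true positive, false positive and negative samples.

Their proof transforms one risk into the other step by step, once in each direction. Each pass splits the positive pairs by label agreement, approximates the logarithm of a sample average, and moves between representations and class means inside a logarithm. We instead subtract the risks and remove the logarithm at the outset. Our contributions are the following.

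\begin{itemize}
\item \emph{A short proof of both bounds.} The gap is a linear term minus $\E\log R$, where $R$ is one explicit ratio. Bounding $\E R^{-1}$ gives the upper bound, and bounding $\E R$ gives the lower bound. We need no estimate of the fluctuations of a sample average and no smoothness estimate for log-sum-exp.

\item \emph{A stronger conclusion.} The proof gives a symmetric bound with one square root in place of two, no negative-sample variance, and an explicit error of order $1/M$. It also avoids a step of the original lower-bound proof that is not valid as written (Appendix~\ref{app:discussion}).

\item \emph{The roles of labeling error and class balance.} The same argument gives a bound linear in the labeling error. It also identifies the correction needed for unbalanced classes, without which both bounds can fail.
\end{itemize}

\section{Related Works}

\textbf{Contrastive Risk and Classification Risk.}
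\citet{arora19} introduced the mean classifier into this subject, together with the use of Jensen's inequality within classes. \citet{bao22} obtained two-sided bounds whose width tends to a positive constant as $M$ grows. The closest predecessors of the theorem considered here are \citet{wang22} and its journal version \citep{zhang25}, whose method \citet{chen25} follow. We keep their Cauchy--Schwarz estimate of the positive term in our upper bound. More recently, \citet{wang26} used convexity and Lipschitz continuity to obtain a one-sided bound without label consistency. Their bound concerns a supervised loss with randomly sampled classes, which they relate to the balanced softmax loss when class sizes differ.

\medskip\noindent
\textbf{Finite Numbers of Negatives.}
\citet{wangisola20} decomposed the large-$M$ limit of InfoNCE into alignment and uniformity terms. \citet{whiteley26} proved that this limit is approached at rate $\mathcal O(1/M)$, so that rate is not new in itself. Our argument does not pass through the limit. It borrows a device from the proof that InfoNCE bounds mutual information \citep{poole19,song20}: linearize the logarithm, then use exchangeability of the terms in a softmax denominator.

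\section{Preliminaries}

Each sample $x\in\mathbb R^d$ has a label $y_x\in[K]=\{1,\dots,K\}$. An encoder is a measurable map $f:\mathbb R^d\to\mathbb S^{k-1}$ into the unit sphere. We use the model of \citet[Section~3]{chen25}.

\textbf{In pre-training}, an original sample $\bar x\sim\mathcal P$ is augmented twice, independently, to give $x,x^+\sim p(\cdot\,|\,\bar x)$. The model takes the marginal law of a view to be $\mathcal P$ as well. The $M\ge1$ negatives $x_1^-,\dots,x_M^-$ are i.i.d.\ with this law and independent of $(\bar x,x,x^+)$. Write
\[
u=f(x),\qquad u^+=f(x^+),\qquad v_i=f(x_i^-),\qquad y=y_x,\qquad N=M+1 .
\]
The InfoNCE risk \citep{oord18} is
\begin{equation}\label{eq:nce}
\LNCE(f)=\E\big[\log S-u^\top u^+\big],\qquad
S=e^{u^\top u^+}+\sum_{i=1}^M e^{u^\top v_i}.
\end{equation}

\textbf{In downstream classification}, the mean classifier $g_{f,\mu}$ has weights $\mu_c=\E[u\mid y=c]$ and risk
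\begin{equation}\label{eq:ce}
\LCE(g_{f,\mu})=\E\Big[\log\sum_{c=1}^K e^{u^\top\mu_c}-u^\top\mu_y\Big].
\end{equation}
We study the normalized gap
\[
G=\LCE(g_{f,\mu})-\LNCE(f)+\log\frac{M+1}{K}.
\]
The labeling error is $\alpha=\Pr[y_x\ne y_{\bar x}]$, and we place no restriction on it. The variances of true and false positive pairs are
\[
V=\E\big[\|u-\mu_y\|^2\,\mathbf 1\{y_{x^+}=y\}\big],\qquad
V^-=\E\big[\|u^+-\mu_y\|^2\,\mathbf 1\{y_{x^+}\ne y\}\big].
\]
These are the restricted expectations used in the proof of \citet{chen25}. Reading them as conditional expectations only enlarges them, so our bounds cover that reading too. We also use the intra-class variance
\begin{equation}\label{eq:sigma}
\sigma^2=\E\|u-\mu_y\|^2=1-\E[u^\top\mu_y],
\end{equation}
where the equality follows from $\|u\|=1$ and $\E[u^\top\mu_y]=\E\|\mu_y\|^2$.

\begin{assumption}[Class Balance]\label{ass:balance}
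The class probabilities $\pi_c=\Pr[y=c]$ all equal $1/K$.
\end{assumption}

This assumption is explicit in \citet{zhang25}. \citet{chen25} use it in both halves of their proof, where an expectation over a negative label is equated with $\frac1K\sum_c$. Proposition~\ref{prop:balance} shows that their theorem requires it.

\section{Main Results}

\subsection{The Risk Gap under Labeling Error}

\begin{theorem}[Symmetric Bound on the Risk Gap]\label{thm:main}
Under Assumption~\ref{ass:balance}, every encoder $f$ and every $M\ge1$ satisfy
\[
\left|\LCE(g_{f,\mu})-\LNCE(f)+\log\frac{M+1}{K}\right|
\le\sqrt{V+V^-}+\frac{e^2}{M+1}.
\]
\end{theorem}

The complete proof is in Appendices~\ref{app:lemmas} and~\ref{app:proofs}. To recover the original statement, let $V(f(x^-))$ denote the intra-class variance of negative and true positive samples that appears in it. We use only that this quantity is nonnegative.

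\begin{corollary}[Theorem 4.2 of \citealp{chen25}]\label{cor:chen}
Under Assumption~\ref{ass:balance}, the difference $\LCE(g_{f,\mu})-\LNCE(f)$ is at most
\[
\sqrt V+\sqrt{V^-}+\mathcal O(M^{-1/2})-\log\frac MK
\]
and at least
\[
-\sqrt V-\sqrt{V^-}-\frac12V(f(x^-))-\mathcal O(M^{-1/2})-\log\frac{M+1}{K}.
\]
\end{corollary}

The corollary follows by comparing terms.

\textbf{(1) Positive samples.} We have $\sqrt{V+V^-}\le\sqrt V+\sqrt{V^-}$.

\textbf{(2) Negative samples.} Subtracting $\frac12V(f(x^-))\ge0$ preserves a lower bound.

\textbf{(3) Dependence on $M$.} We have $e^2/(M+1)\le e^2M^{-1/2}$ and $-\log\frac{M+1}K\le-\log\frac MK$.

\subsection{The Ratio of Normalizers as a New Perspective}

Define
\[
Z=\sum_{c=1}^K\pi_c\,e^{u^\top\mu_c},\qquad R=\frac{S}{NZ}.
\]
Under Assumption~\ref{ass:balance}, the sum in \eqref{eq:ce} is $KZ$. Subtracting \eqref{eq:nce} from \eqref{eq:ce} therefore gives the exact identity
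\begin{equation}\label{eq:identity}
G=\E\big[u^\top(u^+-\mu_y)\big]-\E\log R .
\end{equation}
Since $1-R^{-1}\le\log R\le R-1$, two means control the last term. Lemma~\ref{lem:ratio} shows that, up to $e^2/N$, the mean of $R^{-1}$ is at most $1$ and the mean of $R$ is at most $1+\sigma^2$.

The extra $\sigma^2$ does not survive in the lower bound. By \eqref{eq:sigma}, the linear term in \eqref{eq:identity} is
\begin{equation}\label{eq:linear}
\E\big[u^\top(u^+-\mu_y)\big]=\sigma^2-A,\qquad A=1-\E[u^\top u^+],
\end{equation}
so the two occurrences of $\sigma^2$ cancel. What remains is $A=\frac12\E\|u-u^+\|^2$, half the alignment loss of \citet{wangisola20}. It is the variance of a view given its original sample, which is easily compared with $V+V^-$.

\subsection{Further Understanding of the Hypotheses}

The results of this subsection are not needed for Theorem~\ref{thm:main}. The first makes the dependence on the labeling error explicit.

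\begin{corollary}[Linear Dependence on Labeling Error]\label{cor:alpha}
Under Assumption~\ref{ass:balance},
\[
-\sigma^2-4\alpha-\frac{e^2}{M+1}\le G\le\sigma^2+\frac{e^2}{M+1}.
\]
\end{corollary}

The second describes what happens without class balance.

\begin{proposition}[Unbalanced Classes]\label{prop:balance}
For arbitrary class probabilities $\pi_c>0$,
\[
|G-B|\le\sqrt{V+V^-}+\frac{e^2}{M+1},\qquad\text{where}\quad
B=\E\log\frac{\frac1K\sum_c e^{u^\top\mu_c}}{\sum_c\pi_c\,e^{u^\top\mu_c}} .
\]
Each bound in Corollary~\ref{cor:chen} can fail if Assumption~\ref{ass:balance} is omitted, even with $\alpha\in(0,1)$.
\end{proposition}

\section{Conclusions}

Both sides of the risk comparison of \citet{chen25} follow from one identity and two first-moment bounds. For the lower bound, the useful order of operations is to remove the logarithm, average over the anchor, and only then compare a negative sample with its class mean. That comparison costs at most the intra-class variance, which the linear term cancels.

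\appendix

\section{Notations}

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$u,\ u^+,\ v_i$ & unit representations of the anchor, the positive and the negatives\\
$y,\ \pi_c,\ \mu_c$ & anchor label, class probabilities and class means\\
$S$ & InfoNCE normalizer, a sum of $N=M+1$ terms in $[e^{-1},e]$\\
$Z$ & $\sum_c\pi_ce^{u^\top\mu_c}$, a function of $u$ with values in $[e^{-1},e]$\\
$R$ & $S/(NZ)$\\
$\sigma^2,\ A$ & $\E\|u-\mu_y\|^2$ and $1-\E[u^\top u^+]$\\
\bottomrule
\end{tabular}
\end{center}

\section{Lemmas}\label{app:lemmas}

\begin{lemma}[\citealp{hoeffding63}]\label{lem:hoeffding}
If a real random variable satisfies $|X|\le b$, then $\E e^X\le e^{\E X+b^2/2}$.
\end{lemma}

\begin{proof}
The function $\psi(t)=\log\E e^{tX}$ has $\psi(0)=0$ and $\psi'(0)=\E X$. Its second derivative is the variance of $X$ under the law reweighted by $e^{tX}$, hence at most $b^2$.
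\end{proof}

\begin{lemma}[Means of the Ratio]\label{lem:ratio}
For any class probabilities,
\[
\E R^{-1}\le1+\frac{e^2}{N}\qquad\text{and}\qquad
\E R\le1+\sigma^2+\frac{e^2}{N}.
\]
\end{lemma}

\begin{proof}
Let $v_0$ be the representation of one more independent negative, and put $S'=\sum_{i=0}^Me^{u^\top v_i}$. Jensen's inequality within each class gives $Z\le\E_{v_0}e^{u^\top v_0}$. Since $S\ge N/e$, we also have $S'\le S+e\le(1+e^2/N)S$. Hence
\[
\E R^{-1}\le\E\frac{Ne^{u^\top v_0}}{S}
\le\Big(1+\frac{e^2}N\Big)\E\frac{Ne^{u^\top v_0}}{S'}=1+\frac{e^2}N,
\]
because the $N$ fractions $e^{u^\top v_i}/S'$ have the same law and sum to $1$.

For the second bound, put $F(w)=\E[e^{u^\top w}/Z]$ for fixed $w\in\mathbb R^k$, so that $\sum_c\pi_cF(\mu_c)=1$. Let $m=\E u=\sum_c\pi_c\mu_c$. Jensen's inequality gives $Z\ge e^{u^\top m}$. For $\|w\|\le1$, Lemma~\ref{lem:hoeffding} then gives
\[
F(w)\le\E e^{u^\top(w-m)}\le e^{m^\top(w-m)+\|w-m\|^2/2}
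=e^{(\|w\|^2-\|m\|^2)/2}\le\sqrt e<2 .
\]
Since $uu^\top\preceq I$, it follows that $\nabla^2F(w)=\E[uu^\top e^{u^\top w}/Z]\preceq2I$ on the unit ball. By Taylor's theorem, with $c$ the label of $x_1^-$,
\[
F(v_1)\le F(\mu_c)+\nabla F(\mu_c)^\top(v_1-\mu_c)+\|v_1-\mu_c\|^2 .
\]
The middle term has mean zero given $c$, so $\E F(v_1)\le1+\sigma^2$. The negatives are independent of $u$, and therefore
\[
\E R=\frac1N\,\E\frac{e^{u^\top u^+}}Z+\frac MN\,\E F(v_1)\le\frac{e^2}N+1+\sigma^2 .\qedhere
\]
\end{proof}

\section{Proofs of Main Results}\label{app:proofs}

\noindent\textbf{Theorem~\ref{thm:main} (restated).}
\emph{Under Assumption~\ref{ass:balance}, $|G|\le D+e^2/N$, where $D=\sqrt{V+V^-}$.}

\begin{proof}
Exchanging $x$ and $x^+$ in the definition of $V$ shows that $D^2=\E\|u^+-\mu_y\|^2$. Insert $1-R^{-1}\le\log R\le R-1$ into \eqref{eq:identity}. By Lemma~\ref{lem:ratio} and \eqref{eq:linear},
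\begin{equation}\label{eq:sandwich}
-A-\frac{e^2}N\;\le\;G\;\le\;\E\big[u^\top(u^+-\mu_y)\big]+\frac{e^2}N .
\end{equation}

\textbf{Upper bound.} The expectation on the right is at most $D$ by Cauchy--Schwarz.

\textbf{Lower bound.} Let $h=\E[u^+\mid\bar x]$. The two views are i.i.d.\ given $\bar x$, so $\E[u^\top u^+]=\E\|h\|^2$ and $h=\E[u^+\mid\bar x,x]$. Thus $h$ minimizes the mean squared distance to $u^+$ among all functions of $(\bar x,x)$, and $\mu_y$ is such a function. Consequently
\begin{equation}\label{eq:projection}
A=1-\E\|h\|^2=\E\|u^+-h\|^2\le\E\|u^+-\mu_y\|^2=D^2 .
\end{equation}
The two equalities on the left also show $0\le A\le1$. Hence $A\le\sqrt A\le D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:alpha}]
The upper bound follows from \eqref{eq:sandwich}, \eqref{eq:linear} and $A\ge0$. For the lower bound, use $\mu_{y_{\bar x}}$ in place of $\mu_y$ in \eqref{eq:projection}, which gives $A\le\E\|u^+-\mu_{y_{\bar x}}\|^2$. The event $y_{x^+}=y_{\bar x}$ contributes at most $\sigma^2$ to this expectation. Its complement has probability $\alpha$ and contributes at most $4\alpha$.
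\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:balance}]
For arbitrary class probabilities, \eqref{eq:identity} holds with $G-B$ in place of $G$. No other step uses balance, which proves the inequality.

For the last assertion, take three points $a_1,a_2,a_3$ with labels $1,2,3$ and probabilities $\frac{1-p}2,\frac{1-p}2,p$, where $0<p<1$. Let $f(a_1)=f(a_2)=-f(a_3)$. The augmentation is the identity or the transposition of $a_1$ and $a_2$, each with probability $\frac12$. It preserves $\mathcal P$, and $\alpha=\frac{1-p}2$. Here $u=u^+=\mu_y$, so every variance in Corollary~\ref{cor:chen} vanishes. By the inequality just proved, $G$ converges as $M\to\infty$ to
\[
B(p)=(1-p)\log\frac{(2e+e^{-1})/3}{(1-p)e+pe^{-1}}
+p\log\frac{(e+2e^{-1})/3}{pe+(1-p)e^{-1}} .
\]
The upper bound of Corollary~\ref{cor:chen} would force $B(p)\le0$, and the lower bound would force $B(p)\ge0$. However,
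\[
B(1/3)=0,\qquad
B'(1/3)=(e-e^{-1})\Big(\frac2{2e+e^{-1}}-\frac1{e+2e^{-1}}\Big)>0,
\]
so $B$ takes both signs near $p=1/3$.
\end{proof}

\section{Discussions with Related Works}\label{app:discussion}

\textbf{What the proof replaces.}
Both chains of estimates in \citet[Appendix~C]{chen25} invoke a lemma of \citet{wang22} on the mean absolute error of the logarithm of a sample average. Here that lemma is replaced by symmetry in one direction and linearity of expectation in the other. Both chains also carry true and false positive pairs separately. Here the two kinds are merged in the first line.

Their lower bound further uses the reverse Jensen inequality of \citet{budimir00} and a smoothness estimate for log-sum-exp in $M+1$ variables. Our Taylor step is the usual elementary idea behind reverse Jensen inequalities. The difference is that we apply it to $F$, a function of one vector that does not depend on $M$ and whose Hessian is bounded by its own value.

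\medskip\noindent
\textbf{A step in the earlier lower bound.}
In the lower-bound chain of \citet{chen25}, the equality just before inequality~(3) replaces $e^{u^\top\mu_c}$ by $\E[e^{u^\top v_1}\mid u,\ y_{x_1^-}=c]$. The second quantity is strictly larger unless $u^\top v_1$ is constant on the class, so the replacement goes in the wrong direction for a lower bound. Our proof makes no such replacement, and Corollary~\ref{cor:chen} confirms that their conclusion is correct for balanced classes.

\section{Limitations}

\begin{itemize}
\item As in \citet{chen25}, representations have unit norm and the temperature is $1$. The estimate $F<2$ relies on this scaling.

\item We treat their Theorem~4.2. We make no claim about their subsequent results on singular value decomposition.

\item Removing the negative-sample variance uses that the two views are generated independently from one original sample, as they are in their model. Symmetry of the pair alone, as assumed by \citet{wang22}, would not suffice. For example, let $u$ be uniform on two antipodal points and independent of the label, with $u^+=-u$ and $y_{x^+}=y$. Then $V+V^-=1$, while $G\to-1-\log\cosh1$ as $M\to\infty$.
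\end{itemize}

\end{document}
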